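\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\fo}{f_{\mathrm{out}}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\emax}{\epsilon_{\max}}
\newcommand{\eb}{\bar\epsilon}
\begin{document}

\title{Order-Optimal Error Exponents for Spatially Coupled Sparse Regression Codes over Regular Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Spatially Coupled Sparse Regression Codes (SC-SPARCs) with Gaussian design, length $n$, section size $M$ and $\Gamma$ blocks. The rate is fixed below capacity, the coupling width is a large constant, and $M$ and the number of sections per block exceed fixed thresholds. On every memoryless channel, a polynomial-time sliding-window decoder gets more than a fraction $\epsilon\ge M^{-\kappa}$ of some block wrong with probability at most $K\Gamma e^{-\kappa\epsilon n/\Gamma}$. The constants do not depend on $n,M,\Gamma$ or $\epsilon$. For regular channels, which include those of finite Fisher information and finite-input channels driven by a quantizer, we obtain the exponent $\kappa(n/\Gamma)\int_0^\epsilon\fo$ above an error floor, where $\fo$ is the output function of state evolution. No decoder improves this exponent on the same ensemble by more than a constant factor. Finally, on every memoryless channel, a suitable fixed input mapping gives block error probability at most $K\Gamma\exp\{-\kappa(n/\Gamma)/\log^{1+\delta}(n/\Gamma)\}$ with no outer code.
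\end{abstract}

\begin{IEEEkeywords}
Sparse Regression Codes, Spatial Coupling, error exponent, sliding-window decoding
\end{IEEEkeywords}

\section{Introduction}
Sparse Regression Codes (SPARCs) were introduced by Joseph and Barron for the Additive White Gaussian Noise (AWGN) channel. Under least squares decoding, the probability that the section error rate exceeds a small $\epsilon$ has an exponent proportional to $n\epsilon$ \cite{JB12}. Efficient decoders came later, based on successive thresholding \cite{JB14} and on Approximate Message Passing (AMP) \cite{BK17,RGV17}.

Generalized AMP (GAMP) \cite{Ran11} carried these codes to other memoryless channels \cite{BBD17}. With spatial coupling, its state evolution (SE) reaches the potential threshold \cite{BDM19}, and SE is asymptotically exact for coupled generalized linear models with a scalar prior \cite{CHV23}. At the level of SE, the error floor was shown in \cite{BBD17} to vanish on the binary erasure channel (BEC), and the same was predicted for other binary-input channels.

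Finite-length bounds for SC-SPARCs were proved for the AWGN channel by Rush, Hsieh and Venkataramanan \cite{RHV21}. Liu, Xu and Hou \cite[Theorem 1]{LXH24} give the counterpart for memoryless channels, and it is the closest result to ours. Under three regularity assumptions, and for $\epsilon$ above a negative power of $M$, they bound the probability that the section error rate $\epsilon_{\rm sec}$ of GAMP exceeds $\epsilon$ by
\begin{equation}\label{eq:old}
K_{T-1}\Gamma^{2T+1}\exp\Big\{-\frac{\kappa_{T-1}\,n\epsilon^2}{(\log M)^{2T}(\Gamma/\omega)^{2T+1}}\Big\}.
\end{equation}
Here $\omega$ is the coupling width, the number $T$ of iterations grows linearly with $\Gamma/\omega$, and $\kappa_T$ contains the factor $(T!)^{-24}$. We ask how the error probability under efficient decoding really depends on $n$, $M$, $\Gamma$ and $\epsilon$.

\textit{Main contributions:} Fix a rate below capacity and a large enough $\omega$. Let $M$ and the number of sections per block exceed fixed constants.
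\begin{itemize}
\item For every memoryless channel and $\epsilon\ge M^{-\kappa}$, Theorem~\ref{thm:main}(a) replaces \eqref{eq:old} by $K\Gamma e^{-\kappa\epsilon n/\Gamma}$. All factors involving $T$ and $\log M$ disappear, and $\epsilon^2$ becomes $\epsilon$.
\item For regular channels (Assumption~\ref{as:reg}) and $\epsilon$ above an error floor, Theorem~\ref{thm:main}(b) gives an exponent of order $(n/\Gamma)\int_0^\epsilon\fo$. Theorem~\ref{thm:conv} matches this order, and the prefactor $\Gamma$, for every decoder, when errors are measured in the worst block.
\item For every memoryless channel, Theorem~\ref{thm:map} gives a fixed scalar input mapping under which the block error exponent is linear in $n/\Gamma$ up to a power of a logarithm. By Theorem~\ref{thm:conv}, no fixed mapping makes it linear when the capacity is finite.
\end{itemize}

The comparison with \cite{LXH24} has two qualifications. We use their ensemble with no power outside the band, but a different decoder: one GAMP iteration per window, with decision feedback and an optional refinement. Also, our constants depend on the channel, the rate and $\omega$, and we do not track them as the rate approaches capacity. We do not use the concentration lemma of \cite{LXH24}, whose proof is deferred there.

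Several ingredients are borrowed. Window decoding is standard for coupled codes \cite{ISUW13,Qiu26}, and decision feedback for SPARCs goes back to \cite{JB14}. We control error propagation by a union bound of restricted isometry type \cite{CT05}. The refinement follows binary iterative hard thresholding \cite{JLBB13} and its analysis by uniform contraction \cite{MM22}. Oscillating maps of Gaussian projections appear in \cite{Bou12}, and the converse uses Le Cam's two-point method \cite{Tsy09}. The main new step is Lemma~\ref{lem:reg}, which turns $\fo$ into a bounded statistic that works when only an upper bound on the number of errors is known.

\textit{Notation}: Logarithms are natural. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\dist$ for the number of sections in which two vectors differ. Positive constants $K,\kappa$ may change from line to line. No constant depends on $n,M,L,\Gamma$ or $\epsilon$.

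\section{Settings}

\subsection{Code Structure}
The message $\bb$ has $L$ sections, each a uniformly chosen standard basis vector of $\mathbb R^M$. The matrix $\bA\in\mathbb R^{n\times ML}$ has $\Gamma\times\Gamma$ blocks $\bA_{rc}$. For an integer $\omega\ge1$ put
\[
m=n/\Gamma,\quad \ell=L/\Gamma,\quad \alpha=m/\ell,\quad w=2\omega+1 .
\]
Blocks with $|r-c|>\omega$ are zero. The other entries are independent $\mathcal N(0,1/(\gamma_r\ell))$, where $\gamma_r$ counts the nonzero blocks in row block $r$. This is the ensemble of \cite{BDM19,LXH24}, with $\rho=0$ in the notation of \cite{LXH24}.

The first and last $4\omega$ blocks of $\bb$ are seeds known to the decoder, and the others are called free. Every row block adjacent to a free block has $\gamma_r=w$. The design rate is $(\log M)/\alpha$, and the seeds reduce it by the factor $1-8\omega/\Gamma$.

The entries of $\boldsymbol z=\bA\bb$ are independent standard Gaussians. The encoder sends $\chi(z_i)$ over a memoryless channel with standard Borel alphabets. The mapping $\chi$ is usually the identity for the AWGN channel, and the sign for the BEC and the binary symmetric channel (BSC). Let $P_z$ be the resulting output law. Except in Theorem~\ref{thm:map}, we regard $\chi$ as part of the channel. For $Z\sim\mathcal N(0,1)$ and $Y\sim P_Z$, set $\mathcal C=I(Z;Y)$. This is the Shannon capacity when $\chi(Z)$ is an optimal input.

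Errors are measured in the worst block:
\[
\emax=\max_c\dist(\hat\bb_c,\bb_c)/\ell .
\]
Thus $\emax/\Gamma\le\epsilon_{\rm sec}\le\emax$, and $\{\emax>0\}$ is the block error event $\{\hat\bb\ne\bb\}$. For $\epsilon\in[0,1]$ we write $\eb=\max\{\epsilon,1/\ell\}$. Probabilities are over the matrix, the message and the channel.

For $\sigma\in[0,1]$ write $Z=\sqrt{1-\sigma}\,\xi_\sigma+\sqrt\sigma N_\sigma$, where $\xi_\sigma,N_\sigma$ are independent standard Gaussians and $Y$ depends on them only through $Z$. For $\sigma>0$ define
\begin{gather*}
g_\sigma=\frac{\E[N_\sigma\mid\xi_\sigma,Y]}{\sqrt\sigma},\qquad \fo(\sigma)=\E g_\sigma^2\le\frac1\sigma,\\
\Lambda(\sigma)=\frac12\int_0^\sigma\fo(s)\,ds .
\end{gather*}
As a function of $p=\sqrt{1-\sigma}\,\xi_\sigma$ and $y$, $g_\sigma$ is the GAMP output estimator. The function $\fo$ is the one in \cite{LXH24}, written so that no density is needed.

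\subsection{Sliding-window decoder for SC-SPARCs}
\begin{algorithm}[h]
\caption{Sliding-window decoder}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\hat\bb_c=\bb_c$ on the seeds.
\FOR{$c=4\omega+1$ to $\Gamma-4\omega$}
\STATE For $1\le j\le w$ and $r=c-\omega-1+j$, set\\ $\boldsymbol s_r=\tilde g_j(\sum_{c'<c}\bA_{rc'}\hat\bb_{c'},\boldsymbol y_r)$.
\STATE Let $\hat\bb_c$ mark the largest entry in each section of $\br=\sum_{|r-c|\le\omega}\bA_{rc}^{\mathsf T}\boldsymbol s_r$.
\FOR{$k=k_0,k_0/2,\dots,1$ (optional refinement)}
\STATE With $r=c-\omega$ and $d=4k/\ell$, set\\ $\boldsymbol t=T_d(\sum_{c'\le c}\bA_{rc'}\hat\bb_{c'},\boldsymbol y_r)$.
\STATE Replace $\hat\bb_c$ by a maximizer of\\ $F(\bb'')=\langle\bb'',\bA_{rc}^{\mathsf T}\boldsymbol t\rangle-\tau_d\dist(\bb'',\hat\bb_c)$\\ over message blocks with $\dist(\bb'',\hat\bb_c)\le k$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

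Lines 3 and 4 are the first iteration of GAMP, with the past decisions used as seeds. The function $\tilde g_j$ is a bounded Lipschitz approximation of $g_{j/w}$. It acts entrywise, as does $T_d$. These functions, the penalty $\tau_d$ and the power of two $k_0$ are specified in Section~\ref{sec:prog}.

Line 7 is solved by finding the best change in each section and keeping at most $k$ of the largest positive gains. The decoder takes $O(nM\ell\log\ell)$ operations, counting one evaluation of $\tilde g_j$ or $T_d$ as one operation.

\section{Decoding Progression along the Chain}\label{sec:prog}
We need three facts about the scalar channel, proved in Appendix~\ref{app:prop}. The first is known under smoothness conditions \cite{BDM19,LXH24}. We couple the noise levels so that $Y\to Z\to\xi_\sigma\to\xi_s$ is a Markov chain for $\sigma<s$.

\begin{proposition}\label{prop:f}
For $0<\sigma<s\le1$ we have $\E[g_\sigma\mid\xi_s,Y]=g_s$. The function $\fo$ is non-increasing, $\Lambda$ is concave, and $\Lambda(1)=\mathcal C$. If $\mathcal C<\infty$, then $\Lambda(\sigma)=I(Z;Y\mid\xi_\sigma)$.
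\end{proposition}

\begin{proposition}\label{prop:h}
Let $0<\mathcal C<\infty$, and let $\bar P_\sigma$ be the law of $Y$ given $\xi_\sigma$. If $Z,Z'$ are jointly Gaussian and standard with correlation $1-\sigma$, then
\begin{equation}\label{eq:h1}
\E h^2(P_Z,P_{Z'})\le4\Lambda(\sigma).
\end{equation}
Moreover, for $\sigma\le1/8$,
\begin{equation}\label{eq:h2}
\E\big[h^2(P_Z,\bar P_\sigma)e^{|N_\sigma|}\big]\le K\Lambda(\sigma).
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:q}
If $\chi$ is a step function with finitely many steps and $\mathcal C>0$, then $\Lambda(\sigma)$ and $\sigma\fo(\sigma)$ are both $\Theta(\sqrt\sigma)$ as $\sigma\downarrow0$.
\end{proposition}

We also use Bernstein's inequality \cite[Section 2.8]{BLM13}. If $X_i$ are independent and $\sum_i\E|X_i|^q\le q!\,VB^{q-2}/2$ for all integers $q\ge2$, then
\begin{equation}\label{eq:bern}
\Pp\Big(\sum_i(X_i-\E X_i)\ge x\Big)\le e^{-x^2/(2V+2Bx)} .
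\end{equation}

Fix $0<R<\mathcal C$. By Proposition~\ref{prop:f}, every large enough $\omega$ satisfies
\begin{equation}\label{eq:omega}
\frac1w\sum_{j=1}^w\fo(j/w)>2R,
\end{equation}
since the left side is at least $\int_{1/w}^1\fo$. Fix such an $\omega$. We call a code \emph{admissible} if
\[
\log M\le\alpha R,\quad \Gamma>8\omega,\quad M\ge M_0,\quad \ell\ge\ell_0,
\]
where $M_0,\ell_0$ are sufficiently large constants. In particular $\alpha\ge1$. In this section the code is admissible and the message is fixed.

Put $\sigma_j=j/w$. For functions $\tilde g_j$ evaluated at $(\sqrt{1-\sigma_j}\,\xi_{\sigma_j},Y)$, set
\[
\mu=\frac1w\sum_j\frac{\E[\tilde g_jN_{\sigma_j}]}{\sqrt{\sigma_j}},\qquad v=\frac1w\sum_j\E\tilde g_j^2 .
\]
For $\tilde g_j=g_{\sigma_j}$, both equal the left side of \eqref{eq:omega}. Finite sums of products of a bounded Lipschitz function of $p$ and an indicator function of $y$ are dense in $L^2$. We may therefore fix bounded $\tilde g_j$, Lipschitz in $p$ uniformly in $y$, with $\mu>\sqrt{2Rv}$.

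\begin{lemma}\label{lem:win}
There are constants $\kappa_1,d_1>0$ with the following property. Let $c$ be free and let $k$ be an integer with $M^{-\kappa_1}\le k/\ell\le d_1$. With probability at least $1-Ke^{-\kappa mk/\ell}$, lines 3 and 4 make fewer than $k$ errors, simultaneously for all past estimates with at most $k$ errors per block.
\end{lemma}
\begin{proof}
Write $\br(\bb')$ for the statistic computed from a past estimate $\bb'$. Let $\mathcal E$ be the set of vectors $\be=\be^+-\be^-$, where $\be^-$ marks the true positions of $k$ sections of block $c$, and $\be^+$ marks one false position in each of them. If line 4 makes $k$ or more errors, then $\langle\be,\br(\bb')\rangle\ge0$ for some $\be\in\mathcal E$.

\emph{Step 1: the true past.} Choose constants $\mu'<\mu$, $v'>v$ and $\theta_1,\theta_2$ with $\sqrt{2Rv'}<\theta_1<\theta_2<\mu'$. Let $p_i$ and $s_i$ be the first argument and the value of $\tilde g_j$ in row $i$ when $\bb'=\bb$. Let $\ba_i$ be the part of that row in column block $c$.

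The $j$th row block of the window meets exactly $j$ column blocks with index at least $c$. Hence $z_i-p_i\sim\mathcal N(0,\sigma_j)$ is independent of $p_i$. Given $(p_i,z_i,y_i)$, the vector $\ba_i$ is Gaussian with mean $\bb_c(z_i-p_i)/(w\ell\sigma_j)$ and covariance at most $\boldsymbol I/(w\ell)$. For fixed $\boldsymbol x$, the variable $\langle\boldsymbol x,\br(\bb)\rangle$ is therefore conditionally Gaussian with mean $\alpha\hat\mu\langle\boldsymbol x,\bb_c\rangle$ and variance at most $\alpha\hat v\|\boldsymbol x\|^2$, where
\[
\hat\mu=\frac1{wm}\sum_i\frac{s_i(z_i-p_i)}{\sigma_{j(i)}},\qquad \hat v=\frac1{wm}\sum_is_i^2 .
\]
By \eqref{eq:bern}, $\hat\mu\ge\mu'$ and $\hat v\le v'$ except with probability $2e^{-\kappa m}$. Given this, the probability that some $\be\in\mathcal E$ has $\langle\be^+,\br(\bb)\rangle>k\alpha\theta_1$ or $\langle\be^-,\br(\bb)\rangle<k\alpha\theta_2$ is at most
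\[
\binom\ell k\Big[M^ke^{-k\alpha\theta_1^2/(2v')}+e^{-k\alpha(\mu'-\theta_2)^2/(2v')}\Big].
\]
Since $M\le e^{\alpha R}$, this is at most $2(e\ell/k)^ke^{-2\kappa_2k\alpha}$ for a constant $\kappa_2>0$. Take $\kappa_1=\kappa_2/(2R)$. For large $M_0$ we get $\log(e\ell/k)\le\kappa_2\alpha$. So, except with probability $Ke^{-\kappa mk/\ell}$,
\begin{equation}\label{eq:margin}
\langle\be,\br(\bb)\rangle\le-(\theta_2-\theta_1)\,mk/\ell\quad\text{for all }\be\in\mathcal E.
\end{equation}

\emph{Step 2: errors in the past.} Fix $\be$ and $\bb'$, and let $p_i',s_i'$ be computed from $\bb'$. Then
\[
\langle\be,\br(\bb')-\br(\bb)\rangle=\sum_iX_i,\quad X_i=\langle\ba_i,\be\rangle(s_i'-s_i),
\]
and the $wm$ terms are independent. The Gaussians $\langle\ba_i,\be\rangle$ and $p_i'-p_i$ have variance at most $2k/\ell$, and $|s_i'-s_i|\le K|p_i'-p_i|$. Hence $\E|X_i|^q\le q!\,(Kk/\ell)^q$.

The mean is of smaller order. Indeed, $\langle\ba_i,\be\rangle$ is $-k(z_i-p_i)/(w\ell\sigma_j)$ plus a centered variable independent of $(p_i,p_i',z_i,y_i)$. Thus $|\E X_i|\le K(k/\ell)^{3/2}$. For small $d_1$, \eqref{eq:bern} gives
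\[
\Pp\Big(\sum_iX_i\ge(\theta_2-\theta_1)\,mk/\ell\Big)\le e^{-\kappa_3m},
\]
with $\kappa_3$ independent of $k$ and $d_1$.

Only $w-1$ past blocks matter, so there are at most $(e\ell M/k)^{wk}$ pairs $(\be,\bb')$. The logarithm of this number is at most $wm(k/\ell)[R+\log(e\ell/k)]$, which is below $\kappa_3m/2$ for small $d_1$. A union bound and \eqref{eq:margin} now give $\langle\be,\br(\bb')\rangle<0$ for all pairs.
\end{proof}

To get an exponent that is more than linear in $\epsilon$, the refinement uses a different output function at each error level.

\begin{definition}\label{def:test}
A \emph{test family with profile $u$} consists of constants $a_0,K_1>0$ and measurable functions $T_d(p,y)\in[-1,1]$, defined for all small $d>0$, such that $u(d)/d\to\infty$ as $d\downarrow0$ and, for all $0\le\sigma\le d$,
\begin{align}
\E[T_d(\xi_\sigma,Y)N_\sigma]&\ge a_0u(d)\sqrt{\sigma/d},\label{eq:T1}\\
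\E[T_d(\xi_\sigma,Y)^2e^{|N_\sigma|}]&\le K_1u(d).\label{eq:T2}
\end{align}
The associated penalty is $\tau_d=\alpha a_0u(d)/(2w\sqrt d)$.
\end{definition}

\begin{lemma}\label{lem:half}
Given a test family, there is a constant $K_2\ge1$ with the following property. Let $c$ be free, let $d=4k/\ell$ be small enough, and suppose that
\begin{equation}\label{eq:entropy}
\frac{u(d)}d\ge K_2\Big(1+\frac{\log(1/d)}{\log M}\Big).
\end{equation}
With probability at least $1-e^{-\kappa mu(d)}$, lines 6 and 7 leave at most $k/2$ errors, simultaneously for all estimates with at most $k$ errors in block $c$ and at most $2k$ in each earlier block.
\end{lemma}
\begin{proof}
Fix such an estimate $\bb'$ and write $u=u(d)$. The true block is feasible in line 7. A failure therefore requires $F(\bb'')\ge F(\bb_c)$ for some $\bb''$ with $k/2<\dist(\bb'',\bb_c)\le2k$. Fix one and put $\be=\bb''-\bb_c$.

In a row $i$ of block $r=c-\omega$, the first argument $\xi$ of $T_d$ and $z_i$ are standard Gaussians with correlation $\varrho\ge1-2k/\ell$. So $z_i=\varrho\xi+\sqrt\sigma N$ with $\sigma=1-\varrho^2\le d$. Gaussian regression on $(\xi,N)$ gives
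\[
\E[\bA_{rc}^{\mathsf T}\boldsymbol t]=\frac\alpha w\big[a(\bb_c-\varrho\bb_c')+b\,\bb_c'\big],
\]
where $a=\E[T_dN]/\sqrt\sigma$ and $b=\E[T_d\xi]$. If $\sigma=0$, then $\bb_c-\varrho\bb_c'=0$, and we set $a=a_0u/\sqrt d$. By \eqref{eq:T1}, $\alpha a/w\ge2\tau_d$. By \eqref{eq:T2}, $|b|\le\sqrt{K_1u}$, so $\alpha|b|/w\le\tau_d/2$ when $K_2$ is large.

Consider a section in which $\bb''$ is wrong. Apart from the term in $b$, its contribution to $\E[F(\bb'')-F(\bb_c)]$ is
\[
\begin{array}{ll}
-\alpha a(1-\varrho)/w-\tau_d&\text{if $\bb'$ is right there},\\
-\alpha a(1+\varrho)/w+\tau_d&\text{if $\bb'$ agrees with $\bb''$ there},\\
-\alpha a/w&\text{otherwise}.
\end{array}
\]
Each is at most $-\tau_d$. Hence
\begin{equation}\label{eq:drift}
\E[F(\bb'')-F(\bb_c)]\le-\frac{\tau_dk}4=-\frac{a_0mu\sqrt d}{32w}.
\end{equation}

The random part of this difference is $\sum_it_i\langle\ba_i,\be\rangle$. The Gaussian $\langle\ba_i,\be\rangle$ has variance at most $d$, and its covariance with $\xi$ is at most $d$ in absolute value. Thus $|\langle\ba_i,\be\rangle|\le\sqrt d\,W$, where $W=\sqrt d|\xi|+|N|+|N'|$ and $N'$ is a standard Gaussian independent of $(\xi,N,y_i)$. Splitting at $|\xi|=d^{-1/2}$ and using \eqref{eq:T2} and $u\ge d$, we get
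\[
\E[T_d^2e^W]\le Ku+Ke^{-1/(4d)}\le Ku .
\]
Since $|T_d|\le1$, it follows that $\E|t_i\langle\ba_i,\be\rangle|^q\le Kq!\,ud^{q/2}$ for $q\ge2$. By \eqref{eq:bern} and \eqref{eq:drift},
\[
\Pp\big(F(\bb'')\ge F(\bb_c)\big)\le e^{-\kappa_4mu},
\]
where $\kappa_4$ does not depend on $K_2$.

There are at most $(e\ell M/k)^{2k(w+1)}$ relevant pairs $(\bb',\bb'')$. Since $\ell\log M\le mR$, the logarithm of this number is at most $Kmd\,(1+\log(1/d)/\log M)$. By \eqref{eq:entropy} it is below $\kappa_4mu/2$ for large $K_2$, and a union bound finishes the proof.
\end{proof}

Both lemmas hold uniformly over the estimates. They therefore apply to the decoder's own estimates, whatever their dependence on $\bA$ and $\boldsymbol y$.

\begin{lemma}\label{lem:chain}
Given a test family, let $\sigma_0>0$ be a small enough constant. Run the refinement from the power of two $k_0$ with $\sigma_0/2<4k_0/\ell\le\sigma_0$. If
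\begin{equation}\label{eq:floor}
u(d)\log M\ge2K_2\,d\log(1/d)\quad\text{for }\eb\le d\le\sigma_0,
\end{equation}
then, with $\epsilon'=\min\{\eb,\sigma_0/8\}$,
\[
\Pp(\emax>\epsilon)\le K\Gamma\exp\Big\{-\kappa m\inf_{\epsilon'\le d\le\sigma_0}u(d)\Big\}.
\]
\end{lemma}
\begin{proof}
Take $\sigma_0\le d_1$ within the range of Lemma~\ref{lem:half}, and so small that $u(d)/d\ge2K_2$ on $(0,\sigma_0]$. Let $k_*$ be the largest power of two not exceeding $\max\{1,\frac12\min\{\epsilon\ell,k_0\}\}$. Then $4k_*/\ell\ge\epsilon'$. Condition \eqref{eq:entropy} holds on $[\epsilon',\sigma_0]$: for $d\ge\eb$ by \eqref{eq:floor}, and for $d\ge\sigma_0/8$ once $M_0\ge8/\sigma_0$.

For every free block, impose the event of Lemma~\ref{lem:win} at $k_0$ and those of Lemma~\ref{lem:half} at $k_0,k_0/2,\dots,k_*$. We show by induction on $c$ that each block ends with no error if $k_*=1$, and with at most $2k_*\le\min\{\epsilon\ell,k_0\}$ errors otherwise.

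Line 4 makes fewer than $k_0$ errors. The rounds down to $k_*$ reduce this to at most $k_*/2$, which means none if $k_*=1$. The remaining rounds alter fewer than $k_*$ sections in total. This completes the induction and gives $\emax\le\epsilon$.

It remains to add the failure probabilities. Since $mu(d)\ge md\ge k$, round $k$ fails with probability at most $e^{-\kappa k/2}e^{-\kappa mu(d)/2}$, and the first factor is summable in $k$. Lemma~\ref{lem:win} contributes $Ke^{-\kappa m}$, which is absorbed because $u\le1/a_0$ by \eqref{eq:T1}. There are fewer than $\Gamma$ free blocks.
\end{proof}

\section{Non-asymptotic Performance of the Sliding-Window Decoder}
Our first bound needs no assumption on the channel. The sharp form uses the following one.

\begin{assumption}[Regular channel]\label{as:reg}
We have $0<\mathcal C<\infty$, and there is a constant $K_{\rm r}$ such that $\Lambda(\sigma)\le K_{\rm r}\,\sigma\fo(\sigma)$ for all small $\sigma>0$.
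\end{assumption}

\noindent\textbf{Remark 1.} The reverse bound $\sigma\fo(\sigma)\le2\Lambda(\sigma)$ always holds. A channel is regular if $0<\fo(0+)<\infty$. This covers the AWGN channel and every channel satisfying \cite[Assumption 3]{LXH24}. By Proposition~\ref{prop:q}, quantized channels such as the BEC and the BSC are also regular, although $\fo(0+)=\infty$ for them.

\begin{theorem}\label{thm:main}
Fix a memoryless channel, $0<R<\mathcal C$, and $\omega$ satisfying \eqref{eq:omega}. There are positive constants $M_0,\ell_0,K,\kappa,K_0,\sigma_0$, depending only on these data, such that every admissible code satisfies the following for $\epsilon\in[0,1]$.

(a) If $\eb\ge M^{-\kappa}$, then Algorithm~\ref{alg} without refinement has
\[
\Pp(\epsilon_{\rm sec}>\epsilon)\le\Pp(\emax>\epsilon)\le K\Gamma\exp\Big\{-\kappa\frac n\Gamma\,\eb\Big\}.
\]

(b) Let the channel be regular, and use the refinement exactly when $\fo(0+)=\infty$. If
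\begin{equation}\label{eq:floor2}
\fo(\sigma)\log M\ge K_0\log(1/\sigma)\quad\text{for }\eb\le\sigma\le\sigma_0,
\end{equation}
then
\[
\Pp(\emax>\epsilon)\le K\Gamma\exp\Big\{-\kappa\frac n\Gamma\,\Lambda(\eb)\Big\}.
\]
In both parts the decoder does not depend on $\epsilon$.
\end{theorem}
\begin{proof}
(a) Take $k=\min\{\lfloor\epsilon\ell\rfloor+1,\lfloor d_1\ell\rfloor\}$. For large $\ell_0$ we have $k/\ell\ge\min\{\eb,d_1/2\}$. With $\kappa\le\kappa_1$ and $M_0$ large, Lemma~\ref{lem:win} applies to every free block. On the intersection of these events, induction on $c$ shows that each block has at most $k-1\le\epsilon\ell$ errors.

(b) Suppose $\fo(0+)<\infty$. For large $K_0$ and $M_0$, \eqref{eq:floor2} implies the condition in (a). Since $\Lambda(\eb)\le\fo(0+)\eb/2$, part (a) gives the claim.

Suppose $\fo(0+)=\infty$. Lemma~\ref{lem:reg} in Appendix~\ref{app:reg} provides a test family with $u(d)=d\fo(d)$, and \eqref{eq:floor2} becomes \eqref{eq:floor} with $K_0=2K_2$. For $\epsilon'\le d\le\sigma_0$, regularity and concavity give $K_{\rm r}u(d)\ge\Lambda(\epsilon')\ge\sigma_0\Lambda(\eb)/8$. Now apply Lemma~\ref{lem:chain}.
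\end{proof}

\begin{corollary}\label{cor:q}
If $\chi$ has finitely many steps, the bound in (b) holds for every $\epsilon\in[0,1]$ and reads $K\Gamma\exp\{-\kappa(n/\Gamma)\sqrt{\eb}\}$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:q}, $\fo(\sigma)\ge\kappa\sigma^{-1/2}$ on $(0,\sigma_0]$ for small $\sigma_0$. So \eqref{eq:floor2} always holds once $M_0$ is large.
\end{proof}

The next theorem shows that these exponents have the right order.

\begin{theorem}\label{thm:conv}
Let $0<\mathcal C<\infty$. There is a constant $K$, depending only on the channel, such that for all $M\ge2$, $\Gamma>8\omega$, $0\le\epsilon<1/2$ and every decoder,
\[
\Pp(\emax>\epsilon)\ge\frac12\min\Big\{1,\frac{\Gamma-8\omega}{4w}\,e^{-Kw(n/\Gamma)\Lambda(\eb)}\Big\}.
\]
\end{theorem}
\begin{proof}
Choose $J=\lceil(\Gamma-8\omega)/w\rceil$ free blocks spaced $w$ apart, and reveal all other blocks to the decoder. The chosen blocks meet disjoint sets of rows, so they pose independent problems. The optimal success probability is the product of the individual ones.

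Consider one chosen block, and let $k=\lfloor2\epsilon\ell\rfloor+1\le\ell$. Form $\bb_c'$ from $\bb_c$ by shifting the nonzero position cyclically in each of the first $k$ sections. Then $\bb'_c$ is also uniform, and no estimate is within $\epsilon\ell$ sections of both.

In the $wm$ adjacent rows, the pairs $(z_i,z_i')$ are independent and have correlation $1-\sigma$, where $\sigma=k/(w\ell)\le\eb$. Put $\mathsf b=\E\int\sqrt{dP_Z\,dP_{Z'}}$ for one such pair. We use Le Cam's inequality $\int\min\{dP,dQ\}\ge\frac12(\int\sqrt{dP\,dQ})^2$ \cite[Lemma 2.3]{Tsy09}, followed by Jensen's inequality over $\bA$. They show that the block has more than $\epsilon\ell$ errors with probability at least $p_0=\mathsf b^{2wm}/4$.

By \eqref{eq:h1}, $\mathsf b\ge1-2\Lambda(\eb)$. Also, $Z$ and $Z'$ are conditionally i.i.d. given $\xi_\sigma$, so Jensen's inequality gives
\[
\mathsf b\ge\int\Big(\E_Z\sqrt{dP_Z/dP_Y}\Big)^2dP_Y>0,
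\]
where $P_Y$ is the law of $Y$. The right side depends only on the channel. Together these bounds give $\mathsf b\ge e^{-K\Lambda(\eb)}$. Finally, $1-(1-p_0)^J\ge\frac12\min\{1,Jp_0\}$.
\end{proof}

\noindent\textbf{Remark 2.} In the range of Theorem~\ref{thm:main}(b), and for $\epsilon<1/2$, the exponent is thus of order $(n/\Gamma)\eb$ when $\fo(0+)<\infty$, and of order $(n/\Gamma)\sqrt{\eb}$ for quantized channels. The lower bound concerns the ensemble average. It transfers to $\epsilon_{\rm sec}$ for fixed $\Gamma$ and small $\epsilon$, because $\epsilon_{\rm sec}\ge\emax/\Gamma$.

Since $\Lambda(1/\ell)\to0$, Theorem~\ref{thm:conv} shows that the block error exponent is $o(n/\Gamma)$ as $\ell\to\infty$ for every fixed mapping with $\mathcal C<\infty$. The usual remedy is an outer code \cite{JB12}. A change of mapping alone comes within a power of a logarithm of a linear exponent.

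\begin{theorem}\label{thm:map}
For every input law $P_X$ and $\delta\in(0,1]$ there is a mapping $\chi$ with $\chi(Z)\sim P_X$ and the following property. Fix any memoryless channel, $0<R<I(X;Y)$, and $\omega$ satisfying \eqref{eq:omega}. Then, with constants depending only on these data, Algorithm~\ref{alg} with refinement satisfies
\[
\Pp(\emax>\epsilon)\le K\Gamma\exp\Big\{-\frac{\kappa\,n/\Gamma}{\log^{1+\delta}(e/\eb)}\Big\}
\]
for every admissible code and every $\epsilon\in[0,1]$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:map} constructs $\chi$ and a test family with $u(d)\ge\kappa/\log^{1+\delta}(e/d)$. Condition \eqref{eq:floor} then always holds for large $M_0$, and Lemma~\ref{lem:chain} applies.
\end{proof}

For example, fix $M$ and take $n/\Gamma$ of order $\log^2n$. The block error probability and the rate loss from the seeds then both vanish, and decoding takes $O(n\log^2n\log\log n)$ operations.

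\section{Future Work}
The constants in Theorems~\ref{thm:main} and~\ref{thm:conv} do not match, and the best constant attainable in polynomial time remains to be found. We have not determined the order of the exponent for channels that violate Assumption~\ref{as:reg}. Our proofs also leave open whether GAMP run on the whole chain, as in \cite{LXH24}, attains the same bounds.

\appendix
\subsection{Proofs of the propositions}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:f}]
Gaussian regression gives $\E[N_\sigma/\sqrt\sigma\mid\xi_s,Z]=N_s/\sqrt s$. Conditioning on $(\xi_s,Y)$ and using the Markov chain yields $\E[g_\sigma\mid\xi_s,Y]=g_s$. By Jensen's inequality, $\fo(s)\le\fo(\sigma)$, so $\Lambda$ is concave.

The variable $\xi_s$ observes $Z$ in Gaussian noise at signal-to-noise ratio $1/s-1$. The minimum mean-square error is $s$ given $\xi_s$, and $s-s^2\fo(s)$ given $(\xi_s,Y)$. For an input of finite variance, the derivative of the mutual information in the signal-to-noise ratio is half this error \cite{GSV05}. Applying this with and without conditioning on $Y$ gives
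\[
I(\xi_\sigma;Y)=I(Z;\xi_\sigma)-I(Z;\xi_\sigma\mid Y)=\frac12\int_\sigma^1\fo .
\]
As $\sigma\downarrow0$, the left side tends to $\mathcal C$ by data processing and lower semicontinuity. If $\mathcal C<\infty$, then $I(Z;Y\mid\xi_\sigma)=\mathcal C-I(\xi_\sigma;Y)=\Lambda(\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:h}]
Realize $Z,Z'$ as conditionally i.i.d. given $\xi_\sigma$. Since $h^2$ is at most the relative entropy, $\E h^2(P_Z,\bar P_\sigma)\le\Lambda(\sigma)$. The triangle inequality gives \eqref{eq:h1}.

By convexity of $h^2$, the left side of \eqref{eq:h2} is at most $\E[h^2(P_Z,P_{Z'})e^{|N_\sigma|}]$. Write
\[
Z+Z'=\sqrt{4-2\sigma}\,V,\qquad Z-Z'=\sqrt{2\sigma}\,U,
\]
with $U,V$ independent standard Gaussians. Given $(U,V)$, the Gaussian $N_\sigma$ has variance at most one and mean at most $|U|+\sqrt\sigma|V|$ in absolute value. So $\E[e^{|N_\sigma|}\mid U,V]\le Ke^{|U|}$ on $\{\sigma V^2\le1\}$.

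The density of $(Z,Z')$, divided by the density of a standard pair with correlation $1-4\sigma$, is at most $2e^{-3U^2/8+\sigma V^2}$. Hence the set $\{\sigma V^2\le1\}$ contributes at most $K\Lambda(4\sigma)$, by \eqref{eq:h1}. Its complement contributes at most $Ke^{-1/(4\sigma)}$, by Cauchy--Schwarz. Concavity gives $\Lambda(4\sigma)\le4\Lambda(\sigma)$ and $\Lambda(\sigma)\ge\mathcal C\sigma$, and \eqref{eq:h2} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:q}]
Let $x_1,\dots,x_q$ be the jump points, $p=\sqrt{1-\sigma}\,\xi_\sigma$, and $H_2$ the binary entropy. For $\sigma\le1/2$,
\[
\Lambda(\sigma)\le\sum_i\E H_2\Big(\Phi\Big(\frac{x_i-p}{\sqrt\sigma}\Big)\Big)\le K\sqrt\sigma,
\]
because $p$ has a bounded density and $H_2\circ\Phi$ is integrable.

Since $\mathcal C>0$, the output laws $Q_-,Q_+$ on the two sides of some $x_i$ differ. For small $\sigma$, the event $|p-x_i|\le\sqrt\sigma$ has probability at least $\kappa\sqrt\sigma$. On it, both adjacent steps have conditional probability at least $\kappa$. The conditional mutual information is then at least
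\[
\kappa[h^2(Q_-,\bar P_\sigma)+h^2(Q_+,\bar P_\sigma)]\ge\kappa h^2(Q_-,Q_+)/2 .
\]
Hence $\Lambda(\sigma)\ge\kappa\sqrt\sigma$. For a large constant $B$ and small $\sigma$,
\[
B\sigma\fo(\sigma)\ge\Lambda(B\sigma)-\Lambda(\sigma)\ge\sqrt\sigma .
\]
Together with $\sigma\fo(\sigma)\le2\Lambda(\sigma)$, this proves the claim.
\end{proof}

\subsection{Tests for regular channels}\label{app:reg}
The decoder knows only that the noise level $\sigma$ is at most $d$. We add a much larger, known amount of noise, so that the unknown part hardly changes the total.

\begin{lemma}\label{lem:reg}
A regular channel with $\fo(0+)=\infty$ has a test family with profile $u(d)=d\fo(d)$.
\end{lemma}
\begin{proof}
Let $D=d/\theta$, where $\theta<1/4$ is a small constant chosen below, and let $d$ be small. For $\sigma\le D$, regularity gives
\begin{equation}\label{eq:double}
\sigma\fo(\sigma)\le2\Lambda(D)\le2K_{\rm r}D\fo(D).
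\end{equation}

\emph{Step 1: clipping.} Put $G=\sqrt D\,g_D$, so that $\E G^2=D\fo(D)$. Fix $(\xi_D,y)$ and let $\lambda=(dP_Z/d\bar P_D)(y)$, a function of $N=N_D$ with $\E_N\lambda=1$. Then
\[
G=\E_N[N(\sqrt\lambda-1)(\sqrt\lambda+1)].
\]
We have $\E_N(\sqrt\lambda+1)^2\le4$ and $\E_N(\sqrt\lambda-1)^2\le2$. Two applications of Cauchy--Schwarz give
\[
G^4\le16\big(\E_N[N^2(\sqrt\lambda-1)^2]\big)^2\le32\,\E_N[N^4(\sqrt\lambda-1)^2].
\]
Averaging over $(\xi_D,y)$ and using \eqref{eq:h2}, we obtain $\E G^4\le K\Lambda(D)\le K\E G^2$.

Let $S(\xi_D,Y)$ be $G/B$ clipped to $[-1,1]$. Then $B\,\E[SG]\ge\E G^2-\E G^4/B^2$. For a large constant $B$ this gives
\begin{equation}\label{eq:clip}
\E[Sg_D]\ge\frac{\sqrt D\fo(D)}{2B},\qquad \E S^2\le\frac{D\fo(D)}{B^2}.
\end{equation}

\emph{Step 2: smoothing.} With $D'=D-d$ and a standard Gaussian $N'$, define
\[
T_d(p,y)=\E_{N'}S\big(\sqrt{1-D'}\,p+\sqrt{D'}N',y\big).
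\]
At $p=\xi_\sigma$, the first argument of $S$ is $\xi_s$, where
\[
s=1-(1-D')(1-\sigma)\in[(1-\theta)D,D].
\]
Put $\psi(s)=\E[S(\xi_s,Y)g_s]$. By Proposition~\ref{prop:f},
\begin{gather*}
\E[T_d(\xi_\sigma,Y)N_\sigma]=\sqrt\sigma\,\psi(s),\\
\psi(s)=\E\big[g_{D/2}\,(\mathcal K_sS)(\xi_{D/2},Y)\big].
\end{gather*}
Here $\mathcal K_s(x,\cdot)=\mathcal N(\sqrt{1-t_s}\,x,t_s)$ is the law of $\xi_s$ given $\xi_{D/2}=x$, with $t_s=(s-D/2)/(1-D/2)$.

\emph{Step 3: the unknown level.} For $t<t'$, the density ratio of $\mathcal N(x_1,t)$ to $\mathcal N(x_2,t')$ is at most
\[
\sqrt{t'/t}\,\exp\big\{(x_1-x_2)^2/(2(t'-t))\big\}.
\]
In our case $t_s/t_D\in[1-2\theta,1]$, and the means differ by at most $(t_D-t_s)|x|$. So $\mathcal K_s(x,\cdot)\le(1+K\theta)\mathcal K_D(x,\cdot)$ when $Dx^2\le1$, with $K$ absolute. The $\chi^2$ divergence of the first law from the second is then at most $K\theta$. For such $x$ and small $\theta$,
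\begin{equation}\label{eq:kernel}
|\mathcal K_sS-\mathcal K_DS|^2\le K\theta\,\mathcal K_D(S^2),\quad \mathcal K_s(S^2)\le2\mathcal K_D(S^2).
\end{equation}
The other $x$ have probability at most $2e^{-1/(2D)}$. By Cauchy--Schwarz and \eqref{eq:clip},
\[
|\psi(s)-\psi(D)|^2\le\fo(\tfrac D2)\Big[\frac{K\theta D\fo(D)}{B^2}+8e^{-1/(2D)}\Big].
\]
By \eqref{eq:double}, $\fo(D/2)\le4K_{\rm r}\fo(D)$. Choosing first $\theta$ and then $d$ small, we get
\[
\psi(s)\ge\frac{\sqrt D\fo(D)}{4B}\ge\kappa\sqrt d\fo(d),
\]
where the last step uses \eqref{eq:double} at $\sigma=d$. This is \eqref{eq:T1}.

\emph{Step 4: the second moment.} Jensen's inequality, \eqref{eq:kernel} and \eqref{eq:clip} give
\[
\E T_d(\xi_\sigma,Y)^2\le\E S(\xi_s,Y)^2\le KD\fo(D)\le Ku(d).
\]
Since $|T_d|\le1$,
\[
\int T_d^2\,dP_Z\le2\int T_d^2\,d\bar P_\sigma+2h^2(P_Z,\bar P_\sigma).
\]
The integral on the right depends only on $\xi_\sigma$, so it is independent of $N_\sigma$. Multiply by $e^{|N_\sigma|}$ and take expectations. Then \eqref{eq:h2} and $\Lambda(\sigma)\le K_{\rm r}u(d)$ give \eqref{eq:T2}.
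\end{proof}

\subsection{The mapping in Theorem~\ref{thm:map}}\label{app:map}
For $j\ge1$ let
\[
E_j=\{z:(j+1)^{-\delta}<4\Phi(z)-2\le j^{-\delta}\}\subset(0,1),
\]
and let $u_j=\frac\delta4\int_j^{j+1}x^{-1-\delta}dx$ be its Gaussian measure. Divide $E_j$ into $2^j$ intervals of equal Gaussian measure. These intervals, and the two half-lines outside $\bigcup_jE_j$, are called cells. On a cell with endpoints $x<x'$ set
\[
\pi(z)=\frac{\Phi(z)-\Phi(x)}{\Phi(x')-\Phi(x)} .
\]
Then $\pi(Z)$ is uniform on $[0,1]$ and independent of the cell. Choose a measurable $Q$ that carries the uniform law to $P_X$, and put $\chi=Q\circ\pi$. This gives $\mathcal C=I(X;Y)$.

Inside the cells of $E_j$ we have $\pi'=\lambda_j\varphi$, where $\lambda_j=2^j/u_j$. Note that $\lambda_j\ge2^j$ and $2\le\lambda_{j+1}/\lambda_j\le8$.

Since $\mathcal C>0$, there is an output set $F$ for which $\zeta(x)=\Pp(Y\in F\mid\pi(Z)=x)$ is not almost everywhere constant. So there is a smooth $\eta$, compactly supported in $(0,1)$, with $|\eta|\le1$ and $\int_0^1\zeta\eta'<0$. Set
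\[
\eta_j(p)=\eta(\pi(p))\mathbf 1_{E_j}(p),\qquad T(p,y)=\eta_j(p)\mathbf 1_F(y).
\]
The function $\eta_j$ is smooth on $\mathbb R$, with $|\eta_j''|\le K\lambda_j^2$. Since $N_\sigma$ is independent of $\xi_\sigma$,
\begin{equation}\label{eq:m2}
\E[T(\xi_\sigma,Y)^2e^{|N_\sigma|}]\le Ku_j .
\end{equation}

Put $\varrho=\sqrt{1-\sigma}$, and write $\xi_\sigma=\varrho Z+\sqrt\sigma N'$ with $N'$ independent of $(Z,Y)$. Then $N_\sigma=\sqrt\sigma Z-\varrho N'$. For $\sigma>0$, Gaussian integration by parts in $N'$ gives
\[
\frac{\E[TN_\sigma]}{\sqrt\sigma}=\E[TZ]-\varrho\,\E[\zeta(\pi(Z))\eta_j'(\xi_\sigma)].
\]
The first term is at most $2u_j$ in absolute value.

For the second, first replace $\xi_\sigma$ by $Z$. The density $\varphi$ varies by $O(u_j)$ on $E_j$, so for any $x_j\in E_j$,
\[
\E[\zeta(\pi(Z))\eta_j'(Z)]=\lambda_ju_j\Big(\varphi(x_j)\int_0^1\zeta\eta'+O(u_j)\Big).
\]
The pair $(\xi_\sigma,Z)$ is exchangeable, so the replacement costs at most
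\[
K\lambda_j^2\,\E\big[|\xi_\sigma-Z|\,\mathbf 1_{E_j}(\xi_\sigma)\big]\le K\lambda_j^2u_j\sqrt\sigma .
\]
Hence there is a constant $\theta>0$ such that, for large $j$ and $\lambda_j^2\sigma\le\theta$,
\begin{equation}\label{eq:m1}
\E[TN_\sigma]\ge\kappa\lambda_ju_j\sqrt\sigma .
\end{equation}

For small $d$, take the largest $j$ with $\lambda_j^2d\le\theta$, and set $T_d=T$ and $u(d)=u_j$. Then $\lambda_j\ge\sqrt{\theta/d}/8$, so \eqref{eq:m1} gives \eqref{eq:T1}, and \eqref{eq:m2} gives \eqref{eq:T2}. Finally, $j\le\log_2(1/d)$, so $u(d)\ge\kappa/\log^{1+\delta}(e/d)$. \hfill$\square$

\end{document}
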